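\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cdiv}{\mathsf{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How many outcomes does it take?\\ Sharp alphabet sizes for multi-way divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can small alphabets reveal about a divergence between several distributions?
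We ask this for the divergences between $W$ fully supported distributions that are monotone under data processing and add over independent experiments.
Three outcomes determine such a divergence.
Two outcomes leave exactly one kind of ambiguity, present when $W\ge3$: the orientation of cycles of max-divergences.
If a difference of two such divergences obeys data processing on alphabets of size at most $W+1$, then it obeys data processing on all alphabets, and for every $W\ge2$ size $W$ is not enough.
Inequalities behave differently.
For $W=2$, an inequality between two divergences holds everywhere once it holds on two outcomes.
For $W\ge3$ no finite alphabet certifies all inequalities, even up to a constant factor.
For each $n$, some inequality valid on $W$ outcomes fails by a factor of order $n^{\lfloor(W-1)/2\rfloor}$ on $n$ outcomes.
This order is the worst possible for mixtures of coincidence divergences, and for all divergences when $W$ is odd.
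For even $W\ge4$ our general upper bound is of order $n^{W/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A divergence is defined on alphabets of every size, but it is usually examined on small ones.
Worked examples, numerical checks and searches for counterexamples tend to use two or three outcomes.
For $f$-divergences between two distributions this practice has a justification, since their linear inequalities are decided on two outcomes~\cite{HV}.
This paper asks how far small alphabets can be trusted when $W$ distributions are compared at once.

The divergences in question respect data processing and add over independent experiments.
They are the positive mixtures of multivariate R\'enyi atoms~\cite{MPST,Haa,Bal}, and Balsubramani~\cite{Bal} proves that the mixing measure is unique.
That proof evaluates the divergence on tuples with $2^W+1$ outcomes to recover one part of the measure, and on tuples with unboundedly many outcomes to recover another.
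It leaves open whether any fixed alphabet would do.
We determine the smallest alphabet for uniqueness and for two related questions, and the three answers differ.

The first question is when two divergences are equal.
Three outcomes decide it for every $W$ (Theorem~\ref{thm:identify}).
Almost all of the measure is already visible on coins whose biases are arbitrarily close to one another.
What coins cannot see is the direction of travel around a cycle of max-divergences, and this is the only exception.

The second question is when a signed mixture of atoms, that is, a difference of two divergences, obeys data processing.
Kernels between alphabets of size at most $W+1$ decide it (Theorem~\ref{thm:dpi}).
The bound cannot be lowered.
An explicit symmetric, nonnegative, additive functional obeys data processing under every kernel with at most $W$ outputs, and yet it has negative weight on an open set of atoms (Theorem~\ref{thm:false}).

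The third question is when one divergence is bounded by another.
For $W=2$, two outcomes decide it (Proposition~\ref{prop:two}).
For $W\ge3$ no finite alphabet does, and the failure can be measured.
An inequality that holds on $W$ outcomes holds on $n$ outcomes up to a factor $O(n^{\lfloor W/2\rfloor})$.
The factor improves to $O(n^{\lfloor(W-1)/2\rfloor})$ when the upper divergence is a mixture of coincidence divergences (Theorem~\ref{thm:upper}).
Finite mixtures of coincidence divergences attain the latter order, and with $W-1$ outcomes in place of $W$ the factor can be infinite (Theorem~\ref{thm:lower}).

One observation connects the three answers.
The atoms of a tuple with $n$ outcomes are exact averages of the atoms of concave functions with $n$ linear pieces (Section~\ref{sec:lists}).
Two pieces give a cosine transform, which is nearly injective.
It takes $W+1$ pieces to enclose a bounded cell in the plane of exponents.
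The exponents $\lfloor W/2\rfloor$ and $\lfloor(W-1)/2\rfloor$ come from counting the vertices of a polyhedron with $n$ facets.
Section~\ref{sec:prior} describes the related work, and the appendices contain the proofs.

\section{Setup}\label{sec:setup}

\subsection{Notation}
Fix $W\ge2$.
A \emph{tuple on $n$ outcomes} is a sequence $\bpi=(\pi_1,\dots,\pi_W)$ of strictly positive probability vectors on an $n$-element set.
A Markov kernel $K$ acts on all components at once, and outputs of probability zero are deleted.
A \emph{divergence} is a map $D$ from tuples on finite alphabets to $[0,\infty)$ such that
\[
D(K\bpi)\le D(\bpi),\qquad D(\bpi\otimes\bpi')=D(\bpi)+D(\bpi').
\]
It is \emph{symmetric} if it is invariant under permuting the $W$ components.

Let $\A=\{\alpha\in\R^W:\sum_k\alpha_k=1\}$ and $\alpha_\star=\max_k\alpha_k$.
The \emph{simplex} consists of the nonnegative points of $\A$, and its vertices are the unit vectors $e_k$.
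The \emph{cone at $e_k$} consists of the points of $\A$ with $\alpha_\ell\le0$ for all $\ell\ne k$.
Let $U$ be the union of the simplex and the $W$ cones, with the vertices removed.
Let $\B$ be the set of vectors $e_k-w$, where $k$ is any index and $w$ is a probability vector with $w_k=0$.
With $H_\alpha(\bpi)=\sum_i\prod_k\pi_k(i)^{\alpha_k}$, the \emph{atoms} are
\[
\Phi_\alpha(\bpi)=\frac{\log H_\alpha(\bpi)}{\alpha_\star-1},\qquad
\Phi_\beta(\bpi)=\max_i\sum_k\beta_k\log\pi_k(i),\qquad
\Phi_{(k,\ell)}(\bpi)=\sum_i\pi_k(i)\log\frac{\pi_k(i)}{\pi_\ell(i)}
\]
for $\alpha\in U$, $\beta\in\B$ and $k\ne\ell$.
Write $\Xi$ for the disjoint union of the three index sets.
The atoms indexed by $\B$ are called \emph{tropical}, and they include the max-divergences $R_\infty(\pi_k\|\pi_\ell)=\Phi_{e_k-e_\ell}(\bpi)$.
Every atom satisfies
\begin{equation}\label{eq:bound}
0\le\Phi_\xi(\bpi)\le\max_{i,k,\ell}\log\big(\pi_k(i)/\pi_\ell(i)\big)
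\end{equation}
by~\cite[proof of Proposition~6.4]{Bal}.
For nonzero $b\in[0,\infty)^W$ with coordinate sum $|b|$, the \emph{coincidence divergence} is $\Cdiv_b=-|b|\log H_{b/|b|}$.
When $b$ has at least two positive coordinates, this is a positive multiple of an atom on the simplex.

\subsection{Mixtures and signed mixtures}
For a finite signed Borel measure $\sigma$ on $\Xi$, the \emph{signed mixture} $D_\sigma=\int\Phi_\xi\,d\sigma(\xi)$ is finite by~\eqref{eq:bound} and additive on products.

\begin{theorem}[{\cite[Example~9]{Haa}; \cite[Theorem~6.1 and Corollary~6.2]{Bal}}]\label{thm:rep}
The divergences are exactly the functionals $D_\sigma$ with $\sigma$ finite and nonnegative.
\end{theorem}

The signed mixtures are therefore the differences of two divergences.
A \emph{coincidence mixture} is a divergence $D_\sigma$ with $\sigma\ge0$ carried by the simplex.

\section{Tuples as averages of piecewise-linear functions}\label{sec:lists}

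A \emph{list} is a finite sequence $a=(a_1,\dots,a_n)$ of rows $a_i\in\R^W$.
Put
\[
\bar a_{ik}=a_{ik}-\min_ja_{jk},\qquad g_a(z)=\min_i\ip{\bar a_i}{z}\quad(z\in\R^W).
\]
The list is \emph{normalized} if $\bar a=a$, and \emph{simple} if each column has a unique minimizing row.
The function $g_a$ is concave, nonnegative and nondecreasing on $[0,\infty)^W$, and nonpositive on the cones and on $\B$.
Define the atoms of a list by
\begin{equation}\label{eq:listatoms}
\Phi_\alpha(a)=\frac{g_a(\alpha)}{1-\alpha_\star},\qquad
\Phi_\beta(a)=-g_a(\beta),\qquad
\Phi_{(k,\ell)}(a)=\sum_ip_k(i)\,\bar a_{i\ell},
\end{equation}
where $p_k$ is uniform on $\{i:\bar a_{ik}=0\}$.
Set $D_\sigma(a)=\int\Phi_\xi(a)\,d\sigma(\xi)$, so that $\Cdiv_b(a)=g_a(b)$.

Lists arise as limits of tuples.
The next lemma is a slight extension of the tilting argument in~\cite[Appendix~B]{Bal}.

\begin{lemma}[From tuples to lists]\label{lem:limit}
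Let $u^\theta_k(i)>0$ satisfy $\log u^\theta_k(i)=-\theta a_{ik}+O(1)$ as $\theta\to\infty$.
Let $\pi^\theta_k$ be the probability vector proportional to $u^\theta_k$, and suppose that $\pi^\theta_k\to q_k$ for each $k$.
Then $D_\sigma(\bpi^\theta)/\theta$ converges to $D_\sigma(a)$, computed with $q_k$ in place of $p_k$ in~\eqref{eq:listatoms}.
If the error $O(1)$ is $o(1)$, then $q_k=p_k$.
\end{lemma}

Conversely, a tuple is an exact average of lists of the same length.

\begin{lemma}[From lists to tuples]\label{lem:gumbel}
Let $\bpi$ be a tuple on $n$ outcomes, let $G_1,\dots,G_n$ be independent standard Gumbel variables, and put $a_{ik}=-\log\pi_k(i)-G_i$.
Then $a$ is almost surely simple, and $D_\sigma(\bpi)=\E\,D_\sigma(a)$ for every signed mixture.
\end{lemma}

Together the two lemmas give the following.

\begin{corollary}\label{cor:transfer}
For a signed mixture, the following are equivalent: it is nonnegative on all tuples with at most $n$ outcomes; it is nonnegative on all lists with at most $n$ rows; it is nonnegative on all simple lists with at most $n$ rows.
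\end{corollary}

\section{Identifying a divergence: three outcomes}\label{sec:identify}

A \emph{circulation} is an antisymmetric $W\times W$ matrix $\gamma$ whose rows sum to zero.
Circulations form a space of dimension $\binom{W-1}{2}$.

\begin{theorem}[Identification]\label{thm:identify}
Let $D_\sigma$ be a signed mixture.
Let $N$ be any neighborhood, among the tuples on two outcomes, of a tuple with identical components.
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $D_\sigma$ vanishes on $N$;
\item $D_\sigma$ vanishes on all tuples on two outcomes;
\item $\sigma=\sum_{k\ne\ell}\gamma_{k\ell}\,\delta_{e_k-e_\ell}$ for a circulation $\gamma$, so that $D_\sigma=\sum_{k\ne\ell}\gamma_{k\ell}R_\infty(\pi_k\|\pi_\ell)$.
\end{enumerate}
If $D_\sigma$ vanishes on all tuples with at most three outcomes, then $\sigma=0$.
\end{theorem}

So two divergences that agree on at most three outcomes have the same measure.
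Two outcomes suffice when $W=2$, because the only circulation is then zero.
They also suffice for symmetric divergences: by the last assertion their measures are permutation invariant, and an invariant circulation is zero.
For general divergences with $W\ge3$ they do not suffice, as Section~\ref{sec:w3} illustrates.
The proof is in Appendix~\ref{app:identify}.

\section{Certifying data processing: \texorpdfstring{$W+1$}{W+1} outcomes}\label{sec:dpi}

\begin{theorem}[$W+1$ outcomes suffice]\label{thm:dpi}
Let $D_\sigma$ be a signed mixture.
Suppose that $D_\sigma(K\bpi)\le D_\sigma(\bpi)$ whenever the input and output alphabets of $K$ have at most $W+1$ elements.
Then $\sigma\ge0$, so $D_\sigma$ obeys data processing on all finite alphabets.
\end{theorem}

The proof adds one row to a list of $W$ rows, so that the new row is the smallest only on a tiny cell of $\A$.
An explicit kernel then isolates the mass of $\sigma$ in that cell.
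With $W$ rows in total, every nonempty cell contains a ray.
Information lost at one exponent is then also lost farther along the ray, where positive weight can compensate for negative weight.

Let $c=\one/W$ be the center of the simplex, and let $\rho=1/(5W)$.
Define a ball and a surrounding shell by
\[
V_0=\{\alpha\in\A:\|\alpha-c\|_2<\rho\},\qquad V_1=\{\alpha\in\A:\rho\le\|\alpha-c\|_2\le3\rho\}.
\]

\begin{theorem}[$W$ outcomes do not suffice]\label{thm:false}
For every $W\ge2$, the signed mixture
\[
D^\circ=2W^2(1+4\log W)\int_{V_1}\Cdiv_\alpha\,d\alpha-\int_{V_0}\Cdiv_\alpha\,d\alpha
\]
is symmetric, additive and nonnegative.
It satisfies $D^\circ(K\bpi)\le D^\circ(\bpi)$ for every tuple $\bpi$ and every kernel $K$ with at most $W$ outputs.
It is not a divergence, and no divergence agrees with it on all two-outcome tuples.
\end{theorem}

In particular, Theorem~\ref{thm:rep} fails if data processing is imposed only on alphabets of size at most $W$, even with additivity and nonnegativity imposed on all alphabets.
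Both proofs are in Appendix~\ref{app:dpi}.

\section{Comparing divergences: no finite alphabet}\label{sec:compare}

For divergences $D$ and $D'$, let $r_n(D',D)$ be the least $r\ge0$ such that $D'\le rD$ on all tuples with at most $n$ outcomes, or $\infty$ if there is none.
Put
\[
h=\lfloor(W-1)/2\rfloor .
\]

\begin{proposition}[Two distributions]\label{prop:two}
If $W=2$, then $r_n(D',D)=r_2(D',D)$ for all divergences $D,D'$ and all $n\ge2$.
\end{proposition}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $W\ge3$.
\begin{enumerate}[label=(\roman*)]
\item For all integers $m\ge2$ and $L\ge1$, there are coincidence mixtures $D,D'$ with finitely many atoms such that
\[
r_m(D',D)\le1\qquad\text{and}\qquad r_n(D',D)\ge(L/m)^h\quad\text{for }n=h(L+1)+1.
\]
\item For $D'=\Cdiv_{\one}$ and $D=\sum_k\Cdiv_{\one-e_k}$, we have $r_{W-1}(D',D)\le1$ and $r_W(D',D)=\infty$.
\end{enumerate}
\end{theorem}

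Since $L$ is arbitrary, no alphabet size $m$ certifies all inequalities, even up to a constant factor.
The loss is nevertheless polynomial once $m\ge W$.

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a constant $c_W$, depending only on $W$, such that for all divergences $D,D'$ and all $n\ge1$,
\[
r_n(D',D)\le c_W\,n^{\lfloor W/2\rfloor}\,r_W(D',D).
\]
If $D$ is a coincidence mixture, the exponent $\lfloor W/2\rfloor$ can be replaced by $h$.
\end{theorem}

Take $m=W$ in Theorem~\ref{thm:lower}(i).
For $W\ge3$, the largest possible value of $r_n/r_W$ is then of exact order $n^h$ among coincidence mixtures.
For odd $W$ it is of exact order $n^h$ among all divergences.
Theorem~\ref{thm:lower}(ii) shows that $r_W$ cannot be replaced by $r_{W-1}$ in any such bound.
The proofs are in Appendix~\ref{app:compare}.

\section{A worked example: \texorpdfstring{$W=3$}{W=3}}\label{sec:w3}

The circulations form a line, and the corresponding identity is
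\[
R_\infty(\pi_1\|\pi_2)+R_\infty(\pi_2\|\pi_3)+R_\infty(\pi_3\|\pi_1)
=R_\infty(\pi_2\|\pi_1)+R_\infty(\pi_3\|\pi_2)+R_\infty(\pi_1\|\pi_3).
\]
It holds for any three coins.
For the distributions $\frac17(1,2,4)$, $\frac17(2,4,1)$ and $\frac17(4,1,2)$, the left side is $3\log4$ and the right side is $3\log2$.

For the comparison problem, put $b^j=(1,R^{-j},R^{j-2L})$ for $0\le j\le2L$, with $R=2L(L+1)$.
The inequality behind Theorem~\ref{thm:lower}(i) reads
\[
\sum_{j\text{ odd}}\Cdiv_{b^j}\ \le\ (m-1)\,\Cdiv_{(1,1,1)}+L\sum_{j\text{ even}}\Cdiv_{b^j}.
\]
It holds on $m$ outcomes because a minimum of $m$ nonnegative linear forms has at most $m$ valleys along the hyperbola through the points $b^j$.
On $L+2$ outcomes every even index can be a deep valley, and the ratio of the two sides has supremum at least $L/m$.

\section{Relation to prior work}\label{sec:prior}

\subsection{Representation and uniqueness}
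Theorem~\ref{thm:rep} is due to Mu, Pomatto, Strack and Tamuz~\cite{MPST} for $W=2$.
For general $W$ it is due to Haapasalo~\cite{Haa}, building on~\cite{FFHT}, and~\cite{Bal} gives another proof.
The closest earlier result is the uniqueness statement~\cite[Proposition~6.4]{Bal}, whose hypothesis ranges over all finite alphabets.
Theorem~\ref{thm:identify} reduces that hypothesis to the smallest possible alphabet.
Exponentially tilted tuples, and tent functions obtained by adding one row to a list, both come from the proof in~\cite{Bal}.
The additional step in Theorem~\ref{thm:dpi} is to realize the tents by Markov kernels on at most $W+1$ outcomes.

\subsection{Small alphabets for other divergences}
Harremo\"es and Vajda~\cite{HV} show that the joint range of two $f$-divergences is the convex hull of its two-outcome part.
Proposition~\ref{prop:two} is a counterpart for additive divergences, and Theorem~\ref{thm:lower} shows that it does not extend to $W\ge3$.
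Jiao, Courtade, No, Venkat and Weissman~\cite{JCNVW} show that, for decomposable divergences between two distributions, data processing forces the $f$-divergence form on three or more outcomes but not on two.
Theorems~\ref{thm:dpi} and~\ref{thm:false} locate a threshold of the same kind for signed mixtures, and here it grows with $W$.

\subsection{Borrowed tools}
Lemma~\ref{lem:gumbel} applies the Gumbel-max identity~\cite{McF,HJ}.
Appendix~\ref{app:identify} adapts the Fourier proof that the cosine transform is injective~\cite{Kol}.
That convex functions of several variables have far more extreme rays than those of one variable goes back to Johansen~\cite{Joh}.
The dyadic corners in Appendix~\ref{app:compare} are modeled on the discretization of concave functions in interpolation theory~\cite{BK}, where tuples of more than two spaces are known to be harder~\cite{AK}.
The bound on the number of corners, and products of planar staircases as its extremal example, are known from the study of monomial ideals and empty orthants~\cite{BPS,KRSV}.

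\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:dpi} concerns signed mixtures, and makes no claim about other additive functionals.
In Theorem~\ref{thm:lower}(i) the two divergences depend on $m$ and $L$.

One exponent remains undetermined.
For even $W\ge4$ and general divergences, the worst value of $r_n/r_W$ lies between the orders $n^{W/2-1}$ and $n^{W/2}$.
By Theorem~\ref{thm:upper}, any example beyond the smaller order must use an upper divergence with mass off the simplex.

\section{Summary}\label{sec:summary}

The table gives the least alphabet size on which each property can always be certified.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccl@{}}
\toprule
Property & $W=2$ & $W\ge3$ & Reference\\
\midrule
Two divergences are equal & $2$ & $3$ & Theorem~\ref{thm:identify}\\
$r_n(D',D)<\infty$ for every $n$ & $2$ & $W$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
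A signed mixture obeys data processing & $3$ & $W+1$ & Theorems~\ref{thm:dpi}, \ref{thm:false}\\
$D'\le D$ on all alphabets & $2$ & none & Proposition~\ref{prop:two}, Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Proofs for Section~\ref{sec:lists}}\label{app:lists}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
After normalization, $\log\pi_k^\theta(i)=-\theta\bar a_{ik}+O(1)$.
For each fixed index this gives
\[
\log H_\alpha(\bpi^\theta)=-\theta g_a(\alpha)+O(1),\qquad \Phi_\beta(\bpi^\theta)=-\theta g_a(\beta)+O(1),
\]
\[
\Phi_{(k,\ell)}(\bpi^\theta)=\theta\sum_i\pi_k^\theta(i)(\bar a_{i\ell}-\bar a_{ik})+O(1).
\]
The limit $q_k$ is carried by the rows with $\bar a_{ik}=0$, and it is uniform on them when the error is $o(1)$.
So each atom divided by $\theta$ has the stated limit.
By~\eqref{eq:bound} these quotients are bounded uniformly in $\xi$ for large $\theta$, and dominated convergence applies.
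\end{proof}

Taking $u^\theta_k(i)=e^{-\theta a_{ik}}$ and passing to the limit in~\eqref{eq:bound} also gives
\begin{equation}\label{eq:listbound}
0\le\Phi_\xi(a)\le\max_{i,k}\bar a_{ik}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:gumbel}]
For real $x_1,\dots,x_n$, the Gumbel-max identity states that $\E\max_i(x_i+G_i)=\log\sum_ie^{x_i}+\E G_1$.
It also states that the maximizer is almost surely unique, and equals $i$ with probability proportional to $e^{x_i}$.
Hence $a$ is almost surely simple, $\E\min_ia_{ik}=-\E G_1$ for every $k$, and the row $i(k)$ that minimizes column $k$ has law $\pi_k$.

We have $g_a(z)=\min_i\ip{a_i}{z}-\sum_kz_k\min_ia_{ik}$.
For $\alpha\in\A$ the coordinates sum to one, so $\E g_a(\alpha)=-\log H_\alpha(\bpi)$.
For $\beta\in\B$ they sum to zero, so $\E g_a(\beta)=-\Phi_\beta(\bpi)$.
Finally,
\[
\Phi_{(k,\ell)}(a)=\log\frac{\pi_k(i(k))}{\pi_\ell(i(k))}+\min_ia_{ik}-\min_ia_{i\ell}
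\]
has expectation $\Phi_{(k,\ell)}(\bpi)$.
The bound~\eqref{eq:listbound} is integrable, so Fubini's theorem completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:identify}}\label{app:identify}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
\emph{Circulations vanish on two outcomes.}
For two coins with biases $p$ and $q$, the difference $R_\infty(p\|q)-R_\infty(q\|p)$ is the maximum plus the minimum of two log-likelihood ratios.
It therefore equals $\log(p(1-p))-\log(q(1-q))$.
Summing against a circulation gives zero, so (iii) implies (ii).
Clearly (ii) implies (i).
Assume (i) from now on.

\emph{Removing the noise.}
For $v\in\R^W$, let $\pi^v_k$ be proportional to $(1,e^{v_k})$.
Let $F(v)$ be the value of $D_\sigma$ on the normalized list $(v_+,v_-)$ of positive and negative parts.
The function $F$ is positively homogeneous and grows at most linearly by~\eqref{eq:listbound}.
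By dominated convergence it is continuous off the coordinate hyperplanes.
The difference of two independent Gumbel variables has the logistic density $\lambda(s)=1/(4\cosh^2(s/2))$, so Lemma~\ref{lem:gumbel} gives
\[
D_\sigma(\bpi^{v+t\one})=\int_\R F(v+s\one)\,\lambda(s-t)\,ds.
\]
The right side is real-analytic in $t$, since $\lambda$ is holomorphic and decays exponentially in the strip $|\operatorname{Im}s|<1$.
By (i), for all sufficiently small $v$ it vanishes on an interval of $t$, and hence for all $t$.
The density $\lambda$ is a Schwartz function whose Fourier transform $\pi\omega/\sinh(\pi\omega)$ has no real zero.
The tempered distribution $s\mapsto F(v+s\one)$ is therefore zero.
By continuity and homogeneity, $F(v)=0$ for every $v$ with no zero coordinate.

\emph{The cosine transform.}
Write $|v|_{\mathrm{e}}=v_++v_-$ for the entrywise absolute value, and $c_{k\ell}=\sigma(\{(k,\ell)\})$.
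For $v$ with no zero coordinate, \eqref{eq:listatoms} gives
\begin{equation}\label{eq:cosine}
2F(v)=\int_U\frac{|\ip v\alpha|-\ip{|v|_{\mathrm e}}\alpha}{\alpha_\star-1}\,d\sigma
+\int_\B\big(|\ip v\beta|-\ip{|v|_{\mathrm e}}\beta\big)\,d\sigma
+\sum_{k\ne\ell}c_{k\ell}\big(|v_\ell|-\sgn(v_k)v_\ell\big).
\end{equation}
Let $\psi$ be a smooth even function on the unit sphere that vanishes near every $\pm e_k$.
Choose $\kappa\in C_c^\infty(0,\infty)$ with $\int\kappa(t)t^{-2}dt=1$.
Let $\chi$ be the Schwartz function with Fourier transform $\hat\chi(\omega)=\psi(\omega/\|\omega\|_2)\kappa(\|\omega\|_2)$.
From $|x|=\pi^{-1}\int_\R(1-\cos tx)t^{-2}dt$ and $\hat\chi(0)=0$ we obtain, for $z\ne0$,
\[
\int|\ip vz|\,\chi(v)\,dv=-\frac1\pi\int_\R\frac{\hat\chi(tz)}{t^2}\,dt=-\frac2\pi\,\|z\|_2\,\psi(z/\|z\|_2).
\]
In particular $\chi$ annihilates each $|v_k|$.
It also annihilates $\sgn(v_k)v_\ell$.
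Indeed, integrating $v_\ell\chi(v)$ over all coordinates except the $k$-th gives a function whose Fourier transform is a multiple of $\partial_\ell\hat\chi(te_k)=0$.

Integrate~\eqref{eq:cosine} against $\chi$, using~\eqref{eq:listbound} to justify Fubini's theorem.
The result is
\[
\int_U\psi\Big(\frac\alpha{\|\alpha\|_2}\Big)\frac{\|\alpha\|_2}{\alpha_\star-1}\,d\sigma+\int_\B\psi\Big(\frac\beta{\|\beta\|_2}\Big)\|\beta\|_2\,d\sigma=0.
\]
The weights are nonzero, and they are bounded where $\psi\ne0$.
So the weighted measure has zero image in projective space with the $W$ coordinate axes removed.
No point of $U\cup\B$ lies on an axis.
Distinct points of $U\cup\B$ span distinct lines, except for the pairs $\pm(e_k-e_\ell)$, because a vector in $\B$ has exactly one positive coordinate.
Hence $\sigma$ vanishes on $U$, and on $\B$ it equals $\sum\gamma_{k\ell}\delta_{e_k-e_\ell}$ with $\gamma$ antisymmetric.

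\emph{The remaining coefficients.}
Equation~\eqref{eq:cosine} now reads
\[
0=-2\sum_k|v_k|\sum_\ell\gamma_{k\ell}+\sum_{k\ne\ell}c_{k\ell}\big(|v_\ell|-\sgn(v_k)v_\ell\big).
\]
The part that is odd in both $v_k$ and $v_\ell$ gives $c_{k\ell}\sgn(v_k)v_\ell+c_{\ell k}\sgn(v_\ell)v_k=0$, so all $c_{k\ell}$ vanish.
The row sums of $\gamma$ then vanish too, which proves (iii).

\emph{Three outcomes.}
Suppose that $D_\sigma$ also vanishes on three outcomes, and fix $k\ne\ell$.
Let $(v_1,v_2,v_3)=(0,e_k,-e_\ell)$, and let $\pi_j(i)$ be proportional to $e^{v_{ij}}$.
The normalizing constants cancel against a circulation.
Moreover $\max_i(v_{ij}-v_{ij'})$, for $j\ne j'$, equals $1$ if $j=k$ or $j'=\ell$, and equals $0$ otherwise.
Therefore
\[
0=D_\sigma(\bpi)=\sum_{j'}\gamma_{kj'}+\sum_j\gamma_{j\ell}-\gamma_{k\ell}=-\gamma_{k\ell}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:dpi}}\label{app:dpi}

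\subsection{Localizing with \texorpdfstring{$W+1$}{W+1} outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:dpi}]
We specify tuples by unnormalized likelihood vectors $u(i)\in(0,\infty)^W$, on which kernels act linearly.
Exponentials of vectors are taken entrywise.

\emph{Adding a row.}
Let $a=(a_1,\dots,a_W)$ be a list with a negative entry in every column, and let $a^+$ be $a$ together with the row $a_0=0$.
The two lists have the same column minima and the same minimizing rows.
With $t(z)=(\min_{1\le i\le W}\ip{a_i}z)_+$ we have $g_{a^+}=g_a-t$, so
\begin{equation}\label{eq:tent}
D_\sigma(a^+)-D_\sigma(a)=\int_U\frac{t(\alpha)}{\alpha_\star-1}\,d\sigma+\int_\B t(\beta)\,d\sigma.
\end{equation}

We use the following standard fact.
Let $\nu$ be a signed Radon measure on an open subset $O$ of an affine space, and let $t_0\ge0$ be a nonzero continuous function with compact support.
Suppose that $\int t_0((y-x)/\eta)\,d\nu(y)\ge0$ for all $x\in O$ and all sufficiently small $\eta>0$, locally uniformly in $x$.
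Then $\nu\ge0$.
Indeed, averaging these functions over $x$ approximates any nonnegative member of $C_c(O)$ uniformly, with supports in a fixed compact subset of $O$.

\emph{The simplex.}
Let $x\in\A$ and $\eta>0$ satisfy $x_\star+\eta<1$, and take $a_i=(x_i+\eta)\one-e_i$.
Then
\[
t(\alpha)=\big(\eta+\min_i(x_i-\alpha_i)\big)_+
\]
is a compactly supported tent on $\A$.
It vanishes on the cones, and $t=0$ on $\B$.
Start from $u(i)=e^{-\theta a_i}$.
Send outcome $i$ to a new outcome $0$ with probability $\varepsilon_i=e^{-\theta(1-x_i-\eta)}$, and keep it otherwise.
Every coordinate of the new vector $\sum_i\varepsilon_iu(i)$ equals $1+(W-1)e^{-\theta}$, and $\varepsilon_i\to0$.
By Lemma~\ref{lem:limit}, data processing gives $D_\sigma(a^+)\le D_\sigma(a)$.
Equation~\eqref{eq:tent} and the fact above show that $\sigma/(1-\alpha_\star)$ is nonnegative on $U\cap\{\alpha_\star<1\}$, which is the simplex without its vertices.

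\emph{Merging.}
Suppose instead that every entry of $a_1$ is negative.
Start from $u(i)=e^{-\theta a_i}$ for $0\le i\le W$, and merge outcome $0$ into outcome $1$.
Since $u(0)+u(1)=u(1)(1+o(1))$, Lemma~\ref{lem:limit} shows that~\eqref{eq:tent} is nonnegative.
We apply this twice.

\emph{The cones.}
Let $x\in\A$ satisfy $x_1-\eta>1$, and take $a_i=e_i-(x_i-\eta)\one$.
Then $t(\alpha)=(\eta+\min_i(\alpha_i-x_i))_+$ is a tent supported in $\{\alpha_1>1\}$, and $t=0$ on $\B$.
It follows that $\sigma\ge0$ on $U\cap\{\alpha_1>1\}$, which is the cone at $e_1$ without its vertex.
The other cones follow by relabeling.

\emph{The tropical atoms.}
Let $x_2,\dots,x_W$ be real numbers with sum one, let $0<\eta\le1$, and let $T>1$.
Take $a_1=e_1-T\one$ and $a_\ell=e_\ell+(x_\ell+\eta)e_1$ for $\ell\ge2$.
On $U$ we have $t(\alpha)\le(\alpha_1-T)_+$.
The first integral in~\eqref{eq:tent} is thus at most $|\sigma|(U\cap\{\alpha_1>T\})$ in absolute value, which tends to zero as $T\to\infty$.
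On $\B$, the function $t$ vanishes unless $\beta=e_1-w$ with $w_1=0$, and then
\[
t(e_1-w)=\big(\eta+\min_{\ell\ge2}(x_\ell-w_\ell)\big)_+ .
\]
These tents do not depend on $T$.
So $\sigma\ge0$ on this part of $\B$, which is a single point when $W=2$.
Relabeling covers the rest of $\B$.

\emph{The relative entropies.}
Fix $k$, and let $y\in\R^W$ have $y_k=0$ and $y_\ell>0$ for $\ell\ne k$.
Start from $u(1)=\one$ and $u(2)=e^{-\theta y}$, and move outcome $2$ to outcome $1$ with probability $\frac12$.
Input and output both satisfy Lemma~\ref{lem:limit} for the list $(0,y)$.
Their limiting weights agree, except that $q_k(2)$ falls from $\frac12$ to $\frac14$.
Hence $\sum_{\ell\ne k}\sigma(\{(k,\ell)\})\,y_\ell\ge0$ for all such $y$, and every coefficient is nonnegative.
\end{proof}

\subsection{The example on \texorpdfstring{$W$}{W} outcomes}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
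Symmetry and additivity are clear.
Let $K$ have at most $W$ outputs $y$, and put
\[
f_y(z)=\sum_kz_k\log(K\pi_k)(y),\qquad
\delta(\alpha)=\Cdiv_\alpha(\bpi)-\Cdiv_\alpha(K\bpi)=\log\sum_ye^{f_y(\alpha)}-\log H_\alpha(\bpi).
\]
Data processing for the atoms gives $\delta\ge0$ on the simplex.

\emph{A ray for each output.}
A system of at most $W-1$ homogeneous weak linear inequalities in $W-1$ variables has a nonzero solution.
So for each $y$ there is $v_y$ with coordinate sum zero and $\|v_y\|_2=2\rho$, such that $f_y(v_y)\ge f_{y'}(v_y)$ for all $y'$.
For $\alpha\in V_0$, the point $\alpha+v_y$ lies in $V_1$.
The point $\alpha+2v_y$ is within $5\rho=1/W$ of $c$, so it lies in the simplex.
We claim that
\begin{equation}\label{eq:ray}
\delta(\alpha)\le2W(1+4\log W)\max_y\delta(\alpha+v_y)\qquad(\alpha\in V_0).
\end{equation}

\emph{Large losses.}
Suppose that $\delta(\alpha)\ge4\log W$, and choose $y$ maximizing $f_y(\alpha)$.
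The same output is a maximizer at $\alpha+sv_y$ for every $s\ge0$.
The function $\phi(s)=f_y(\alpha+sv_y)-\log H_{\alpha+sv_y}(\bpi)$ is concave, and it lies between $\delta(\alpha+sv_y)-\log W$ and $\delta(\alpha+sv_y)$.
Therefore
\[
\delta(\alpha+v_y)\ge\phi(1)\ge\tfrac12\big(\phi(0)+\phi(2)\big)\ge\tfrac12\big(\delta(\alpha)-2\log W\big)\ge\tfrac14\delta(\alpha).
\]

\emph{Small losses.}
Suppose that $\delta(\alpha)<4\log W$.
Write $1-e^{-\delta}=\sum_yq_yw_y$, where
\[
q_y(\alpha)=\frac{e^{f_y(\alpha)}}{\sum_{y'}e^{f_{y'}(\alpha)}},\qquad
w_y(\alpha)=1-e^{-f_y(\alpha)}\sum_iK(y|i)\prod_k\pi_k(i)^{\alpha_k}.
\]
The function $q_y$ is nondecreasing in the direction $v_y$.
The function $w_y$ is concave, and H\"older's inequality makes it nonnegative on the simplex.
Thus $w_y(\alpha+v_y)\ge w_y(\alpha)/2$.
Choose $y$ maximizing $q_y(\alpha)w_y(\alpha)$.
Using $x\ge1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we get
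\[
\delta(\alpha+v_y)\ge(q_yw_y)(\alpha+v_y)\ge\frac{1-e^{-\delta(\alpha)}}{2W}\ge\frac{\delta(\alpha)}{2W(1+4\log W)}.
\]
This proves~\eqref{eq:ray}.

\emph{Conclusion.}
The vectors $v_y$ do not depend on $\alpha$.
Bounding the maximum in~\eqref{eq:ray} by a sum and integrating gives
\[
\int_{V_0}\delta\,d\alpha\le2W^2(1+4\log W)\int_{V_1}\delta\,d\alpha,
\]
which is $D^\circ(K\bpi)\le D^\circ(\bpi)$.
The kernel with one output gives $D^\circ\ge0$.
The measure of $D^\circ$ is negative on $V_0$.
By Theorem~\ref{thm:identify}, the same is true of every signed mixture that agrees with $D^\circ$ on two outcomes, so no divergence agrees with it there.
\end{proof}

\section{Proofs for Section~\ref{sec:compare}}\label{app:compare}

By Corollary~\ref{cor:transfer}, applied to $rD-D'$, the ratio $r_n$ can be computed on lists with at most $n$ rows, or on the simple ones alone.

\subsection{Two distributions}

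\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $a$ be a simple list, and put $g(x)=g_a(1-x,x)$ for $x\in\R$.
This function is concave and piecewise linear.
It vanishes at $0$ and $1$ and has no kink at either point.
Every atom of $a$ is a linear functional of $g$: a multiple of a value, of a slope at $\pm\infty$, or of a slope at $0$ or $1$.
Write $g=\sum_jg_j$, where $g_j$ has a single kink, equal to the $j$-th kink of $g$, and vanishes at $0$ and $1$.
Each $g_j$ is the function of a simple list $a^{(j)}$ with two rows.
Hence $D_\sigma(a)=\sum_jD_\sigma(a^{(j)})$ for every $\sigma$, and the claim follows.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Divide the coordinates into the first coordinate and $h$ pairs.
If $W$ is even, one coordinate is left over, and we set it to zero in every vector below.
Put $R=2h(L+1)L^h$ and $z_j=(R^{-j},R^{j-2L})$ for $0\le j\le2L$.
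Define the following vectors, all with first coordinate $1$.
\begin{itemize}
\item In $b^\ast$, every pair equals $(1,1)$.
\item In $b^{s,j}$, pair $s$ equals $z_j$ and the other pairs equal $(1,1)$.
\item In $b^J$, for $J\in\{1,3,\dots,2L-1\}^h$, pair $s$ equals $z_{J_s}$ for every $s$.
\end{itemize}
Set
\[
D'=\sum_J\Cdiv_{b^J},\qquad D=(m-1)^h\,\Cdiv_{b^\ast}+L^h\sum_{s=1}^h\ \sum_{j\text{ even}}\Cdiv_{b^{s,j}}.
\]

\emph{The inequality on $m$ rows.}
Let $a$ be a normalized list with at most $m$ rows, and let $\mu$ be the maximum of $g_a(b^{s,j})$ over all $s$ and all even $j$.
The rows are nonnegative, so $j\mapsto\ip{a_i}{b^{s,j}}$ is convex.
The set $E_s=\{j:g_a(b^{s,j})\le\mu\}$ is therefore a union of at most $m$ intervals of integers.
It contains every even index, so it omits at most $m-1$ odd indices.
If $J_s\in E_s$ for some $s$, then monotonicity gives $g_a(b^J)\le g_a(b^{s,J_s})\le\mu$.
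At most $(m-1)^h$ indices $J$ remain, and each has $g_a(b^J)\le g_a(b^\ast)$.
Thus
\[
D'(a)\le L^h\mu+(m-1)^hg_a(b^\ast)\le D(a).
\]

\emph{The violation.}
Take the row $e_1$ and, for each $s$ and each even $j$, the row with entries $(R^{j-1},R^{2L-j-1})$ in pair $s$ and zeros elsewhere.
This list $a$ is normalized and has $n=h(L+1)+1$ rows.
On a vector whose pair $s$ is $z_{j'}$, the row indexed by $(s,j)$ takes the value $(R^{j-j'}+R^{j'-j})/R$.
This equals $2/R$ when $j'=j$, and it is at least $1$ when $j'$ is odd.
So $g_a(b^J)=1$ for all $J$, $g_a(b^\ast)\le1$, and $g_a(b^{s,j})\le2/R$ for even $j$.
Hence $D'(a)=L^h$ and $D(a)\le(m-1)^h+1\le m^h$.

(ii) In a normalized list with at most $W-1$ rows, some row $a_i$ attains both $g_a(\one-e_k)$ and $g_a(\one-e_\ell)$ for two indices $k\ne\ell$.
Then
\[
D'(a)\le\ip{a_i}{\one}\le\ip{a_i}{\one-e_k}+\ip{a_i}{\one-e_\ell}\le D(a).
\]
For the list $(e_1,\dots,e_W)$ we have $g_a(b)=\min_kb_k$, so $D'(a)=1$ and $D(a)=0$.
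\end{proof}

\subsection{The upper bounds}

Given points $p_1,\dots,p_n\in[0,\infty)^d$, call $s\in(0,\infty]^d$ a \emph{cover} if every point $p_i$ has a coordinate $\ell$ with $p_{i\ell}\ge s_\ell$.
A \emph{corner} is a cover that is maximal in the coordinatewise order.
Every cover lies below a corner.
Each finite coordinate $s_\ell$ of a corner has a \emph{blocking point} $p_{i(\ell)}$, which satisfies $p_{i(\ell),\ell}=s_\ell$ and $p_{i(\ell),j}<s_j$ for $j\ne\ell$.

The next lemma is known~\cite{BPS,KRSV}.
We include its derivation from the upper bound theorem~\cite{McM}, which implies that a polyhedron in $\R^d$ defined by $N$ inequalities has $O_d(N^{\lfloor d/2\rfloor})$ vertices.

\begin{lemma}\label{lem:corners}
The number of corners is $O_d((n+1)^{\lfloor d/2\rfloor})$.
\end{lemma}

\begin{proof}
Raise all entries slightly, so that the entries in each coordinate become distinct.
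Each old corner $s$ is still a cover, and so it lies below a new corner $s'$.
The blocking points force $s'_\ell$ to be close to $s_\ell$ whenever $s_\ell$ is finite.
The map $s\mapsto s'$ is therefore injective, and we may assume that the entries are distinct.
Only their order matters, so we may replace an entry of rank $r$ by $(3d)^r$.

Let $s$ be a corner whose finite coordinates form the set $J$.
Consider the equations $\sum_{j\in J}p_{i(\ell),j}x_j/s_j=1$ for $\ell\in J$.
Their matrix has unit diagonal and off-diagonal entries in $[0,1/(3d)]$.
By the contraction principle they have a unique solution, and it lies in $[\frac12,1]^J$.
Put $b_j=x_j/s_j$ for $j\in J$, and $b_j=0$ otherwise.
Every point other than the chosen blocking points has $p_{i\ell}\ge3d\,s_\ell$ for some $\ell$, so $\ip{p_i}b\ge1$.
Thus $b$ is a vertex of $\{b\ge0:\ip{p_i}b\ge1\text{ for all }i\}$.
It determines $s$, because each finite $s_j$ is a power of $3d$ with $b_js_j\in[\frac12,1]$.
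\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $a$ be a simple normalized list with at most $n$ rows, and write $g=g_a$.
Let $i(k)$ be its unique row with a zero in column $k$.
We construct a family $\mathcal F$ of $O_W(n^{\lfloor W/2\rfloor})$ lists, each with at most $W$ rows, such that for every $\xi\in\Xi$,
\begin{equation}\label{eq:sandwich}
\max_{a'\in\mathcal F}\Phi_\xi(a')\le\Phi_\xi(a)\le2W\max_{a'\in\mathcal F}\Phi_\xi(a').
\end{equation}
For $\xi$ in the simplex we show in addition that
\begin{equation}\label{eq:overlap}
\sum_{a'\in\mathcal F}\Phi_\xi(a')\le O_W(n^h)\,\Phi_\xi(a).
\end{equation}
Both bounds of the theorem then follow from
\[
D'(a)\le2W\sum_{a'\in\mathcal F}D'(a')\le2W\,r_W(D',D)\sum_{a'\in\mathcal F}D(a').
\]

\emph{Two-row lists.}
Put the lists $(0,a_i)$ into $\mathcal F$.
Their atoms on the simplex vanish.
On the cones and on $\B$, where $g\le0$, the largest of their atoms equals the atom of $a$.
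The atom $\Phi_{(k,\ell)}$ of $(0,a_i)$ is $\Phi_{(k,\ell)}(a)/2$ if $i=i(k)$, and zero otherwise.
This gives the second inequality of~\eqref{eq:sandwich} off the simplex, and the first inequality for these lists.

\emph{Corner lists.}
Round each positive entry of $a$ down to a power of two, and consider the corners of the rounded rows.
Their finite coordinates lie in $2^\Z$.
For $t\in2^\Z$ let $I_\ell(t)=\{i:a_{i\ell}\ge t\}$.
When this set is nonempty, define a row by the entrywise minimum
\[
A_\ell(t)=t\min_{i\in I_\ell(t)}\frac{a_i}{a_{i\ell}}.
\]
Its $\ell$-th entry is $t$, and $A_\ell(t)\le a_i$ for every $i\in I_\ell(t)$.
Also $A_\ell(2t)\ge2A_\ell(t)$ whenever the left side is defined.

For each corner $s$, put into $\mathcal F$ the list of the rows $A_\ell(s_\ell)$ with $s_\ell<\infty$.
Let $g_s(z)$ be the minimum of their inner products with $z$.
Lemma~\ref{lem:corners} gives the stated size of $\mathcal F$.

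\emph{Corner lists on the simplex.}
Since $s$ is a cover, $0\le g_s\le g$ on $[0,\infty)^W$.
In particular $g_s(e_k)=0$ for every $k$, so the corner list is normalized.
Now let $b\ge0$ with $g(b)>0$.
Every row has a coordinate with $a_{i\ell}b_\ell\ge g(b)/W$.
So the vector with entries $g(b)/(2Wb_\ell)$, read as $\infty$ when $b_\ell=0$, is a cover of the rounded rows.
A corner $s$ above it satisfies
\[
g_s(b)\ge\min_{\ell:\,s_\ell<\infty}s_\ell b_\ell\ge\frac{g(b)}{2W}.
\]
This proves~\eqref{eq:sandwich} on the simplex.

\emph{Corner lists off the simplex.}
Fix $k$ and a row $A=A_\ell(t)$.
Choose $i\in I_\ell(t)$ minimizing $a_{ik}/a_{i\ell}$, and put $\tau=t/a_{i\ell}\le1$.
Then $A\le\tau a_i$, with equality in coordinate $k$.
Let $z$ lie in the cone at $e_k$, or let $z=e_k-w\in\B$.
Its other coordinates are nonpositive and $g(z)\le0$, so
\[
\ip Az\ge\tau\ip{a_i}z\ge\tau g(z)\ge g(z).
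\]
Hence $-g_s(z)\le-g(z)$.
If $A_k=0$, then $i=i(k)$, and so $A_j\le a_{i(k),j}=\Phi_{(k,j)}(a)$ for every $j\ne k$.
This completes the proof of~\eqref{eq:sandwich}.

\emph{The overlap on the simplex.}
Fix $\ell$ and $t$, and consider the corners with $s_\ell=t$.
Deleting coordinate $\ell$ sends them injectively to corners of the rounded rows outside $I_\ell(t)$, in dimension $W-1$.
By Lemma~\ref{lem:corners} there are $O_W(n^h)$ of them.
For $b\ge0$, each value $g_s(b)$ equals $\ip{A_\ell(s_\ell)}b$ for some $\ell$, and it is at most $g(b)$.
For fixed $\ell$, the numbers $\ip{A_\ell(t)}b$ at least double when $t$ doubles.
Those not exceeding $g(b)$ therefore sum to at most $2g(b)$.
Summing over $\ell$ gives $\sum_sg_s(b)\le O_W(n^h)\,g(b)$, which is~\eqref{eq:overlap}.
\end{proof}

\end{document}
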